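\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Many-Body Adiabatic Theorem for Diffusion Models:\\
Polylogarithmic Annealing from a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Annealed Langevin sampling transports the ground state of a Score Hamiltonian in imaginary time. Existing bounds that assume only a spectral gap ask for an annealing time of order $\sqrt n$ or more in $n$ dimensions. We prove that for uniformly gapped local scores on a $D$-dimensional lattice, time $O(\log^{D+1}(n/\delta))$ suffices for total variation error $\delta$. No log-Sobolev inequality, convexity or spatial mixing condition is assumed. The time is $n^{o(1)}$ on all graphs of subexponential growth, whereas every exponential growth rate admits examples that need nearly $\sqrt n$. The sampler also corrects itself: local, non-conservative score errors of inverse polylogarithmic size in \emph{every} coordinate are erased, and only the terminal score-matching error remains. The same annealing bound holds for Glauber dynamics.
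\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models can be sampled by running a Langevin diffusion whose drift moves slowly from the score of a simple law to the score of the data \cite{SE}. Halmos and Hanin \cite{HH} identified this procedure with adiabatic transport of the ground state $\sqrt{\rho_t}$ of the Score Hamiltonian
\[
\widehat H_t=-\nabla^2+\tfrac12\nabla\cdot S_t+\tfrac14|S_t|^2,\qquad S_t=\nabla\log\rho_t .
\]
In their picture the spectral gap $\Delta$ sets the annealing speed and damps past errors. What remains is the terminal score error divided by $\sqrt\Delta$.

High dimension is an obstacle to this picture. Their lag estimate is proportional to $\|\partial_t\log\rho_t\|_{L^2(\rho_t)}$, which grows like $\sqrt n$ when all $n$ coordinates are annealed together. At any speed well above $n^{-1/2}$, the law of the sampler is in fact nearly singular with respect to $\rho_t$, even for independent Gaussians. A gap alone gives no useful contraction from such a state.

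We show that the gap still controls the sampler when the scores are local, as they are for Markov random fields and for convolutional networks.
\begin{enumerate}
\item In the adiabatic condition, $n$ can be replaced by the number of coordinates in a ball of radius $O(\log^2 n)$ (Thm.~\ref{thm:memory}). For local observables, $n$ drops out entirely (Thm.~\ref{thm:local}).
\item On a lattice, annealing takes polylogarithmic time. Score errors of total squared size $n/\operatorname{polylog}n$ along the trajectory are erased in total variation (Thm.~\ref{thm:diffusion}, Cor.~\ref{cor:regimes}). For discrete spins, simulated annealing needs only $n\operatorname{polylog}n$ updates (Thm.~\ref{thm:glauber}).
\item Subexponential volume growth is the dividing line. It gives time $n^{o(1)}$, while at every exponential growth rate the exponent $1/2$ cannot be improved (Prop.~\ref{prop:lower}).
\end{enumerate}

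\textit{Earlier work.} Analyses of annealing through overlaps of successive laws \cite{SVV}, weak Poincar\'e inequalities \cite{HMRW,HJLWZ} or transport action \cite{GTC} need no locality, and give times polynomial in $n$. Logarithmic mixing times follow from a log-Sobolev inequality \cite{BGL}. On lattices this is usually derived from mixing conditions that are uniform over boundary values \cite{SZ,MO}, and such rapid mixing implies stability under local perturbations \cite{CLMP}. We assume a gap for one measure at each point of the path, and nothing about its conditional measures. A recent criterion for such gaps is given in \cite{YK}.

The closest results are quantum. Bachmann, De Roeck and Fraas \cite{BDF} proved a volume-independent adiabatic theorem, Ge, Moln\'ar and Cirac \cite{GMC} obtained polylogarithmic-depth state preparation under a uniform gap, and Yin and Lucas \cite{YL} showed that gapped systems survive small perturbations for stretched-exponential times. These arguments concern real-time evolution and rely on unitarity. For Markov dynamics, a gap is known to repair a disturbance confined to one region \cite{LFH}. Cancrini, Martinelli, Schonmann and Toninelli \cite[Thm.~2.1]{CMST} handle weak disturbances of the whole system in one dimension, by comparing the gap with the volume of a light cone. That comparison fails for $D\ge2$, but it is a starting point for our proof.

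For score errors, both the path-space bound \cite{CCL} and its improvement under a Poincar\'e inequality \cite{GMRR} require the error summed over all coordinates to be small along the trajectory. We instead bound each coordinate separately, in the supremum norm. Some assumption beyond $L^2$ accuracy is known to be needed for Langevin dynamics \cite{CCSW}.

\section{Main Results}

Index the coordinates of $x\in\mathbb R^\Lambda$ by the $n$ sites of a graph $\Lambda$ with distance $d$. Write $A^r$ for the set of sites within distance $r$ of $A$, and set
\[
V(r)=\max_j|\{j\}^r| .
\]
Call a vector field $b$ \emph{$J$-local} if each $b_j$ depends only on the coordinates in $\{j\}^1$, and the matrix $(\sup_x|\partial_kb_j|)_{jk}$ has row and column sums at most $J$. A larger receptive field is handled by adding edges. Rescaling space and time reduces any $J$ to $1$.

The sampler is
\begin{equation}\label{eq:sampler}
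dX_t=S^\theta_t(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\rho_0,
\end{equation}
where $t\in[0,T]$ is algorithmic time. Let $\mu_t$ be the law of $X_t$. The learned field $S_t^\theta$ need not be conservative. We compare it with a family of densities $\rho_t$ under three assumptions.
\begin{itemize}
\item[(A1)] $S_t=\nabla\log\rho_t$ and $S^\theta_t$ are $1$-local.
\item[(A2)] $\widehat H_t$ has gap at least $\Delta\in(0,1]$. Equivalently, $\Delta\Var_{\rho_t}f\le\E_{\rho_t}|\nabla f|^2$ for all $f$.
\item[(A3)] $|\partial_tS_{t,j}(x)|\le\omega$ and $|S^\theta_{t,j}(x)-S_{t,j}(x)|\le\epsilon$ for all $j$ and $x$.
\end{itemize}
As qualitative regularity, $S_t$ is continuous in $t$, and $S_t,\partial_tS_t,S_t^\theta$ are piecewise continuous in $t$ with bounded spatial derivatives of every positive order. No estimate depends on these extra bounds. Prop.~\ref{prop:growth} allows linear growth in (A3).

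\subsection{Adiabatic Theorem for Local Scores}

Since $\mu_t$ need not be close to $\rho_t$, we do not bound the lag. We show that the sampler forgets everything older than a short time $\tau$.

\begin{theorem}[Many-body adiabatic theorem]\label{thm:memory}
There is an absolute constant $C_0$ with the following property. Assume (A1)--(A3). For integers $L\ge K\ge1$, put $\tau=4L/\Delta$, $R=C_0K\tau$ and
\[
\gamma_*=\tfrac12\,e^{-3L/(2K)}\sqrt{\Delta/V(R)} .
\]
Let $T\ge\tau$, and let $\tilde\mu_T$ be the law at time $T$ of the sampler restarted at time $T-\tau$ from exactly $\rho_{T-\tau}$. If
\begin{equation}\label{eq:cond}
\epsilon+\omega\tau\le\gamma_*,
\end{equation}
then $\TV(\mu_T,\tilde\mu_T)\le5n^2Te^{-L}$.
\end{theorem}

Take $K=L\asymp\log n$. Then \eqref{eq:cond} asks for $\omega\sqrt{V(R)}\lesssim\Delta^{3/2}/\log n$. Up to the logarithm, this has the form of the schedule $|\dot t|\lesssim\Delta^{3/2}/\|\partial_tS_t\|$ proposed in \cite{HH}, with the norm taken over a single ball.

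The proof splits the lag into disturbances created at single sites. Inside a ball around one such site, the total drift perturbation is too weak to close the gap. The difficulty is that the perturbation outside the ball is large, and total variation sees all coordinates at once. We surround the site by $K$ shells and expand in the perturbation of each shell. The term that uses every shell is exponentially small in $K$. Every other term leaves some shell unperturbed, and we prove that such a shell screens its interior in total variation.

For local observables, the same argument gives a bound that is uniform in the size of the system.

\begin{theorem}[Volume-independent tracking]\label{thm:local}
Assume (A1), (A2), and $V(r)\le vr^D$ for $r\ge1$. Put $e_t=S_t^\theta-S_t$, and suppose that $|\partial_tS_{t,j}|$, $|e_{t,j}|$ and $|\partial_je_{t,j}|$ are at most $\gamma_t\le\bar\gamma\le1$. Let $F$ be a smooth function of the coordinates in $A$, with $|F|\le1$ and $\sum_k\sup|\partial_kF|\le1$. Then
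\[
|\E_{\mu_T}F-\E_{\rho_T}F|\le C\int_0^T\gamma_t\,e^{-c(T-t)}\,dt+C(1+T)^{D+1}\exp\bigl(-c\,\bar\gamma^{-1/(D+1)}\bigr),
\]
where $C,c>0$ depend only on $v,D,\Delta$ and $|A|$.
\end{theorem}

Thus annealing over time $T$ with exact scores leaves a local error $O(1/T)$ for every $n$. A persistent score error of size $\bar\gamma$ causes a local error $O(\bar\gamma)$ for a stretched-exponentially long time.

\subsection{Annealing Time and Error Correction for Diffusion Models}

Let $(\pi_s)_{s\in[0,1]}$ be a path from a reference law $\pi_0$ to the target $\pi_1$, with $|\partial_s\partial_j\log\pi_s|\le\Omega$ for all $j$. We use a linear ramp followed by a hold:
\[
\rho_t=\pi_{\min(t/T_a,1)},\qquad T_a=2\Omega\tau/\gamma_*,\qquad T=T_a+\tau .
\]
During the hold the sampler uses a fixed learned field $S^\theta$. Its score-matching error is $\epsilon_{\rm score}^2=\frac12\|S^\theta-\nabla\log\pi_1\|^2_{L^2(\pi_1)}$.

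\begin{theorem}[Only the terminal error survives]\label{thm:diffusion}
Assume (A1), (A2), and $|S^\theta_{t,j}-S_{t,j}|\le\gamma_*/2$ for all $t,j$. Then
\begin{equation}\label{eq:main}
\TV(\mu_T,\pi_1)\le5n^2Te^{-L}+\sqrt L\;\frac{\epsilon_{\rm score}}{\sqrt\Delta}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:regimes}
Fix $\Delta$ and $\Omega$, and let $\delta\le1/2$. In each case below, one can choose $K\le L=O(\log(n/\delta))$ so that the first term of \eqref{eq:main} is at most $\delta$.
\begin{enumerate}
\item If $V(r)\le vr^D$ for $r\ge1$, then $T=O(\log^{D+1}(n/\delta))$ and $\gamma_*\ge c\log^{-D}(n/\delta)$.
\item If $V(r)\le e^{o(r)}$ uniformly in $n$, and $\delta=n^{-p}$ with $p$ fixed, then $T=n^{o(1)}$ and $\gamma_*=n^{-o(1)}$.
\item On every graph, $T=O(\sqrt n\log(n/\delta))$ and $\gamma_*\ge c/\sqrt n$.
\end{enumerate}
\end{corollary}

In the first case, the summed squared error $|S^\theta_t-S_t|^2$ may be of order $n/\log^{2D}(n/\delta)$ throughout the ramp. It does not appear in \eqref{eq:main}. The floor that does appear pairs the training error under the data with the gap of the data.

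One may instead place the hypotheses on a conservative model, as in \cite{HH}. Take $\pi_s$ to be the model densities, so that $\epsilon=0$. The sampler then reaches the terminal model density in the times above, and the static estimate of \cite{HH} gives their floor without the factor $\sqrt L$.

\subsection{Lower Bounds}

Some dependence on $n$ is necessary. For $\pi_s=\mathcal N(s\mathbf 1,I)$, any schedule with values in $[0,1]$ leaves each mean at most $1-e^{-T}$, so $T\ge\frac12\log n-O(1)$ is required. The next result shows that the growth assumption in Cor.~\ref{cor:regimes} is necessary as well.

\begin{proposition}\label{prop:lower}
For every $\beta>0$ and $a<1/2$ there are constants $C,\Delta,\Omega$, arbitrarily large graphs of degree at most $4$ with $V(r)\le Ce^{\beta r}$, and paths $\pi_s$ as above with $1$-local scores and gap at least $\Delta$, such that the following holds. With exact scores, every schedule of duration $T\le n^a$ has $\TV(\mu_T,\pi_1)=1-o(1)$.
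\end{proposition}

\subsection{Discrete Spins}

Now let each spin take finitely many values. Let $\rho_t\propto\exp(-\sum_jU_{t,j})$ be a Markov random field on $\Lambda$, where $U_{t,j}$ depends on the spins in $\{j\}^1$ and $|\partial_tU_{t,j}|\le\omega$. The sampler starts from $\rho_0$, and resamples each spin at rate one from its conditional law under $\rho_t$.

\begin{theorem}[Simulated annealing]\label{thm:glauber}
Suppose that this Glauber dynamics has gap at least $\Delta\in(0,1]$ for every fixed $t$. For integers $L\ge K\ge1$, put $b=V(1)$, $\tau=8L/\Delta$ and $R=21bK\tau$. If $T\ge\tau$ and $(b\omega\tau)^2V(R)\le\Delta e^{-3L/K}/256$, then $\TV(\mu_T,\tilde\mu_T)\le Cn^2Te^{-L}$ with $C$ absolute.
\end{theorem}

Consider a bounded finite-range Hamiltonian on any $n$ sites of $\mathbb Z^D$, with any one boundary condition. Suppose its Glauber gap is bounded below at all inverse temperatures in $[0,\beta]$. After a ramp and a hold, $\tilde\mu_T$ is exactly the Gibbs measure at $\beta$. Ordinary simulated annealing therefore samples it to error $\delta$ with $O(n\log^{D+1}(n/\delta))$ expected single-site updates. The usual warm-start argument gives $\widetilde O(n^{3/2})$ under the same hypothesis.

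\subsection{Discussion}

For local scores of subexponential growth, a gap along the path provides the two benefits usually drawn from a log-Sobolev inequality: nearly dimension-free running time, and tolerance to errors in every coordinate. It does so without any control of the dynamics from worst-case initial states.

Several questions remain open. We do not know the optimal power of the logarithm, which lies between $1$ and $D+1$. The Langevin results are in continuous time and do not include discretization error. Finally, (A1) asks for finite range. This holds for local potentials, their tempering paths and convolutional energy models, but exact scores of Gaussian-smoothed data generally have tails, which we do not treat.

\appendix

\section*{Overview of Supplementary Material}

Appendix~\ref{app:prelim} establishes light-cone estimates for trajectories, for Fisher information and for path laws. Appendix~\ref{app:proofs} uses them to prove the screening and forgetting lemmas, and then the main results. It ends with the extensions to unbounded perturbations and to discrete spins.

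\section{Technical Preliminaries}\label{app:prelim}

Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_1$ for the total mass norm of a signed measure. We use three standard facts.

\emph{Girsanov's bound.} Let $dY=b_t(Y)dt+\sqrt2dW$ with $b$ Lipschitz. Let $\widehat Y$ have the same initial law and solve the same equation with an additional adapted drift $\beta$. Then the path laws satisfy $\mathrm{KL}(\widehat Y\|Y)\le\frac14\E\int|\beta|^2dt$. We combine this with Pinsker's inequality $2\TV^2\le\mathrm{KL}$.

\emph{Time reversal} \cite{HP}. If $Y$ has smooth positive marginals $\mu_t$ with bounded Fisher information, then $Y_{\tau-t}$ solves an equation of the same form. Its drift is $-b_{\tau-t}+2\nabla\log\mu_{\tau-t}$, and its noise is a Brownian motion in the reversed filtration.

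\emph{Concentration} \cite{BGL}. If $\rho$ has gap at least $\Delta$ and $F$ is $1$-Lipschitz, then $\rho(|F-\E_\rho F|>r)\le Ce^{-\sqrt\Delta\,r/C}$.

By concentration and the bounded derivatives of $S_t$, each $\rho_t$ is a Schwartz function. Fokker--Planck evolution with our drifts preserves the Schwartz class. This justifies the differentiations and integrations by parts below.

We now freeze the equilibrium. Until the end of Lemma~\ref{lem:forget}, $\rho$ is a fixed density with $1$-local score $S$ and gap at least $\Delta$, and $\tau\ge1$. The perturbation $(e_t)_{t\le\tau}$ is $2$-local, with $|e_{t,j}|\le\gamma\le1$. For $B\subset\Lambda$, let $\PP^B$ be the law on $[0,\tau]$ of
\[
dX_j=\bigl(S_j(X)+\mathbf 1_{j\in B}\,e_{t,j}(X)\bigr)dt+\sqrt2\,dW_j,\qquad X(0)\sim\rho .
\]
Thus $\PP^\emptyset$ is stationary.

\begin{lemma}[Propagation]\label{lem:prop}
Let $a_j\ge0$ be bounded measurable functions on $[0,\tau]$, and let $U\subset\Lambda$. Suppose that $a_j\le m$ for $j\notin U$, and that
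\[
a_j(t)\le\eta t+\int_0^t\max_{d(k,j)\le1}a_k(u)\,du\qquad(j\in U).
\]
Then $a_j(t)\le\eta(e^t-1)+m\,e^{3t-d(j,U^c)}$.
\end{lemma}

\begin{proof}
The claimed bound is at least $m$ off $U$. It satisfies the reverse integral inequality, because moving to a neighbor changes $e^{-d(j,U^c)}$ by a factor at most $3$. Apply Gr\"onwall's inequality to the largest positive part of the difference.
\end{proof}

\begin{lemma}[Light cone for Fisher information]\label{lem:fisher}
Let $f_t\rho$ be the law of $X(t)$ under $\PP^B$. For $t,t'\le\tau$,
\[
\|X_j(t)-X_j(t')\|_2\le e^{C\tau},\qquad
a_j(t):=\|\partial_j\log f_t(X(t))\|_2\le e^{C\tau-d(j,B)} .
\]
\end{lemma}

\begin{proof}
Couple $X$ to a stationary process with the same initial point and noise. By Lemma~\ref{lem:prop} with $U=\Lambda$, the two differ by at most $e^\tau$ in each coordinate. Since $\E_\rho S_j^2=-\E_\rho\partial_jS_j\le1$, we get $\|S_j(X(t))\|_2\le1+e^\tau$. The first bound now follows from the equation for $X$.

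Next translate the whole path by $h$ in coordinate $j$. This changes the initial law by relative entropy at most $h^2/2$, and the drift by a vector of length at most $3|h|$. By Girsanov's bound, the translate of $\mu_t=f_t\rho$ has relative entropy at most $h^2(\frac12+\frac94\tau)$ with respect to $\mu_t$. Relative entropy dominates $\int(\sqrt p-\sqrt q)^2$, so Fatou's lemma gives $\|\partial_j\log\mu_t(X(t))\|_2^2\le2+9\tau$. Hence $a_j(t)\le e^{C\tau}$ for every $j$.

With $\bar e=\mathbf 1_Be$, the Fokker--Planck equation reads
\[
\partial_tf=\nabla^2f+(S-\bar e)\cdot\nabla f-(\nabla\cdot\bar e+\bar e\cdot S)f,\qquad f_0=1 .
\]
The coefficients $\bar e$, $\nabla\cdot\bar e$ and $\bar e\cdot S$ depend only on $B^1$. Differentiate in $x_j$ for $j\notin B^1$. Then $\xi_j=\rho\,\partial_jf$ solves the same equation as $\mu_t$, with zero initial value and source $\sum_k(\partial_jS_k)\xi_k$. The propagator from time $u$ to time $t$ sends $\varphi\mu_u$ to $\E^B[\varphi(X(u))\mid X(t)=\cdot\,]\,\mu_t$. So Duhamel's formula gives
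\[
\partial_j\log f_t(X(t))=\int_0^t\E^B\Bigl[\sum_k(\partial_jS_k\,\partial_k\log f_u)(X(u))\Bigm|X(t)\Bigr]du .
\]
Taking $L^2$ norms yields $a_j(t)\le\int_0^t\max_{d(k,j)\le1}a_k(u)\,du$. Apply Lemma~\ref{lem:prop} with $U=\Lambda\setminus B^1$ and $\eta=0$.
\end{proof}

Fix $N\subset\Lambda$ and an integer $\ell\ge1$. Let $Y$ start at $x$, follow $dY_j=S_j(Y)dt+\sqrt2dW_j$ on $N^\ell$, and stay constant elsewhere. Let $\mathsf K_N(x,\cdot)$ be the law of its path on $N$. This kernel depends only on the coordinates of $x$ in $N^{\ell+1}$.

\begin{lemma}[Light cone for path laws]\label{lem:path}
Let $X$ be a continuous adapted process with initial law $\nu$, such that $\|X_k(t)-X_k(0)\|_2\le m$ for all $k$ and $t\le\tau$. Suppose that, for $j\in N^\ell$,
\[
dX_j=(S_j(X)+\beta_j)dt+\sqrt2dW_j,\qquad\|\beta_j(t)\|_2\le\eta .
\]
Then the joint law of $X(0)$ and the path of $X$ on $N$ is within total variation distance $\sqrt{\tau|N^1|}\,(\eta e^\tau+me^{3\tau-\ell})$ of $\nu(dx)\mathsf K_N(x,\cdot)$.
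\end{lemma}

\begin{proof}
Drive $Y$ with the same initial point and noise. Lemma~\ref{lem:prop} with $U=N^\ell$ gives
\[
\|X_k(t)-Y_k(t)\|_2\le\eta(e^\tau-1)+me^{3\tau-\ell}\qquad(k\in N^1).
\]
Let $\widehat Y$ equal $X$ on $N$ and $Y$ elsewhere. It solves the equation for $Y$ with an additional drift. That drift is $\beta_j+S_j(X)-S_j(\widehat Y)$ on $N$, it is $S_j(Y)-S_j(\widehat Y)$ on $N^1\setminus N$, and it vanishes elsewhere. Each component has $L^2$ norm at most $\eta e^\tau+me^{3\tau-\ell}$. Girsanov's bound and Pinsker's inequality finish the proof.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

For a path functional $G$, define
\[
[G]_B=\sup_{|\varphi|\le1}\E^B[G\,\varphi(X(\tau))].
\]
The test function $\varphi$ may depend on all coordinates. The first lemma says that a distant perturbation barely affects this quantity, however many sites it occupies.

\begin{lemma}[Screening]\label{lem:screen}
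Suppose that $G$ depends only on the path on $N$, and that $d(N,O)\ge2\ell+2$. Then
\[
[G]_O\le[G]_\emptyset+|N^{\ell+2}|^{1/4}\,e^{C\tau-\ell/2}\,\bigl(\E^OG^2+\E^\emptyset G^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=|N^{\ell+2}|^{1/2}e^{C\tau-\ell}$ with $C$ large, and let $B\in\{O,\emptyset\}$. Suppose first that $|G|\le\lambda$.

Run time backward from $X(\tau)$. On $N^\ell$, the reversed process has drift $S_j+2\partial_j\log f_{\tau-t}$. By Lemma~\ref{lem:fisher}, Lemma~\ref{lem:path} applies to it with $\eta=e^{C\tau-\ell}$ and $m=e^{C\tau}$. Let $\kappa(y)$ be the expectation of $G$ on the time reversal of a path drawn from $\mathsf K_N(y,\cdot)$. Then
\[
\bigl|\,[G]_B-\E^B|\kappa(X(\tau))|\,\bigr|\le2\lambda\zeta .
\]
The function $\kappa$ is the same for both choices of $B$. It is bounded by $\lambda$ and depends only on $N^{\ell+1}$.

Now run time forward. The set $N^{2\ell+1}$ does not meet $O$, so Lemma~\ref{lem:path} applies to the set $N^{\ell+1}$ with $\eta=0$ and $\nu=\rho$. For both choices of $B$, the marginal of $X(\tau)$ on $N^{\ell+1}$ is therefore within $\zeta$ of the same law. Together the two steps give $[G]_O\le[G]_\emptyset+8\lambda\zeta$.

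For general $G$, put $M^2=\E^OG^2+\E^\emptyset G^2$. Clipping $G$ at $\pm\lambda$ costs at most $M^2/\lambda$ in this inequality. Choose $\lambda=M/\sqrt\zeta$.
\end{proof}

\begin{lemma}[Forgetting]\label{lem:forget}
Take $L,K,\tau,R,\gamma_*$ as in Thm.~\ref{thm:memory}, and suppose that $\gamma\le\gamma_*$. Let $g\in L^2(\rho)$ have mean zero and depend only on $\{q\}^1$ for some site $q$. Let $\nu^B$ be the signed measure obtained by evolving $g\rho$ for time $\tau$ with drift $S+\mathbf 1_Be$. Then
\[
\|\nu^\Lambda\|_1\le3V(R)^{1/4}e^{-L}\|g\|_2 .
\]
\end{lemma}

\begin{proof}
Write $V=V(R)$, so that $\gamma^2V\le\frac\Delta4e^{-3L/K}$. Let $\ell=\lceil C_1\tau\rceil$ for a large absolute constant $C_1$, and let $w=2\ell+2$. Choose $C_0$ so that $1+Kw\le R$. Put $A_0=\{q\}^1$ and
\[
A_k=\{j:\ 1+(k-1)w<d(q,j)\le1+kw\},\qquad1\le k\le K .
\]
Let $A_{K+1}$ contain all remaining sites. For $\mathcal J\subset[K]$, put $B_{\mathcal J}=A_0\cup A_{K+1}\cup\bigcup_{k\in\mathcal J}A_k$, and define
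\[
\nu_*=\sum_{\mathcal J\subset[K]}(-1)^{K-|\mathcal J|}\nu^{B_{\mathcal J}} .
\]
Since $B_{[K]}=\Lambda$,
\begin{equation}\label{eq:ie}
\|\nu^\Lambda\|_1\le\|\nu_*\|_1+\sum_{\mathcal J\ne[K]}\|\nu^{B_{\mathcal J}}\|_1 .
\end{equation}
By Girsanov's theorem, $d\PP^B/d\PP^\emptyset=Z_B(\tau)$, where
\[
Z_B(t)=\exp\sum_{j\in B}\Bigl(\frac12\int_0^te_j\,(dX_j-S_j\,du)-\frac14\int_0^te_j^2\,du\Bigr).
\]
These densities multiply over disjoint sets, and $Z_B$ depends only on the path on $B^1$.

\emph{Step 1: the term that uses every shell.} Put $Z_k=Z_{A_k}$. Then
\[
\nu_*(\varphi)=\E^{B_\emptyset}\Bigl[g(X(0))\prod_{k=1}^K(Z_k(\tau)-1)\;\varphi(X(\tau))\Bigr].
\]
Under $\PP^{B_\emptyset}$, the $Z_k$ are martingales driven by disjoint sets of Brownian motions. They satisfy $d\langle Z_k\rangle\le\alpha_kZ_k^2\,dt$ with $\alpha_k=\gamma^2|A_k|/2$. Each process
\[
Z_k(t)^2e^{\alpha_k(\tau-t)}-2Z_k(t)+1
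\]
is nonnegative and has nonpositive drift. Distinct ones have zero covariation. Their product is therefore a supermartingale, and
\[
\E^{B_\emptyset}\Bigl[\prod_k(Z_k(\tau)-1)^2\Bigm|X(0)\Bigr]\le\prod_k(e^{\alpha_k\tau}-1)\le(e^\vartheta-1)^K,
\qquad\vartheta=\frac{\gamma^2V\tau}{2K}.
\]
The last step uses $\sum_{k=1}^K|A_k|\le V$ and the concavity of $\log(e^x-1)$. Now $\vartheta\le\frac{L}{2K}e^{-3L/K}\le\frac12e^{-2L/K}$, so $e^\vartheta-1\le e^{-2L/K}$. By Cauchy--Schwarz, $\|\nu_*\|_1\le e^{-L}\|g\|_2$.

\emph{Step 2: a perturbation on at most $V$ sites.} Let $|I|\le V$. Take a smooth compactly supported $\varphi$ with $|\varphi|\le1$, and put $h_t(x)=\E^I[\varphi(X(\tau))\mid X(t)=x]$. Since $|\mathbf 1_Ie|\le\sqrt\Delta/2$, the backward equation and the gap give
\[
\frac d{dt}\Var_\rho h_t=2\E_\rho|\nabla h_t|^2-2\E_\rho\bigl[(h_t-\E_\rho h_t)\,\mathbf 1_Ie\cdot\nabla h_t\bigr]
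\ge\E_\rho|\nabla h_t|^2\ge\Delta\Var_\rho h_t .
\]
Thus $\Var_\rho h_0\le e^{-\Delta\tau}$. As $\nu^I(\varphi)=\E_\rho[gh_0]$ and $g$ has mean zero, $\|\nu^I\|_1\le e^{-\Delta\tau/2}\|g\|_2=e^{-2L}\|g\|_2$.

\emph{Step 3: a term that omits a shell.} Suppose that $m\in[K]\setminus\mathcal J$. Split $B_{\mathcal J}$ into the part $I$ inside $A_m$ and the part $O$ outside it. Let $N$ be the ball of radius $2+(m-1)w$ about $q$. Then
\[
I^1\subset N,\qquad d(N,O)\ge2\ell+2,\qquad|N^{\ell+2}|\le V .
\]
The functional $G=g(X(0))Z_I(\tau)$ depends only on the path on $N$. It satisfies $[G]_O=\|\nu^{I\cup O}\|_1$ and $[G]_\emptyset=\|\nu^I\|_1$. Under both $\PP^O$ and $\PP^\emptyset$, its second moment is at most $e^{\gamma^2V\tau/2}\|g\|_2^2\le e^\tau\|g\|_2^2$. For $C_1$ large, Lemma~\ref{lem:screen} and Step 2 give
\[
\|\nu^{B_{\mathcal J}}\|_1\le(e^{-2L}+V^{1/4}e^{-\tau})\|g\|_2\le2V^{1/4}e^{-2L}\|g\|_2 .
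\]
There are fewer than $2^K\le e^L$ such terms in \eqref{eq:ie}. Adding Step 1 proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}

Let $\mathcal P_{u,t}$ be the propagator of \eqref{eq:sampler} on signed measures. Fix $u$, and put $e=S_u^\theta-S_u$ and $\phi=\partial_u\log\rho_u$. Then
\[
\frac d{du}\mathcal P_{u,T}\rho_u=\mathcal P_{u,T}\bigl(\phi\rho_u+\nabla\cdot(e\rho_u)\bigr).
\]
Order the sites in any way, and define
\[
\phi_j(x)=\phi(x_1,\dots,x_j,0,\dots,0)-\phi(x_1,\dots,x_{j-1},0,\dots,0).
\]
This is an integral of $\partial_j\phi=\partial_uS_{u,j}$ along coordinate $j$, so it depends only on $\{j\}^1$. Its partial derivatives are bounded by $2\omega$. Since $\E_{\rho_u}\phi=0$, we obtain
\begin{equation}\label{eq:duhamel}
\frac d{du}\mathcal P_{u,T}\rho_u=\sum_j\mathcal P_{u,T}(g_j\rho_u),\qquad
g_j=\phi_j-\E_{\rho_u}\phi_j+\partial_je_j+e_jS_{u,j}.
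\end{equation}
Each $g_j$ has mean zero under $\rho_u$ and depends only on $\{j\}^1$. By (A2) and \eqref{eq:cond},
\begin{equation}\label{eq:g}
\|g_j\|_2\le2\omega\sqrt{V(1)/\Delta}+\sup|\partial_je_j|+\epsilon\le\tfrac14+2+\tfrac12\le3 .
\end{equation}

Let $u\le T-\tau$. On $[u,u+\tau]$, the drift equals $S_u$ plus the $2$-local field $S^\theta_t-S_u$, whose components are at most $\epsilon+\omega\tau\le\gamma_*$. Lemma~\ref{lem:forget} applies with $\rho=\rho_u$. Later evolution cannot increase $\|\cdot\|_1$, so
\[
\|\mathcal P_{u,T}(g_j\rho_u)\|_1\le9n^{1/4}e^{-L}.
\]
Integrating \eqref{eq:duhamel} over $[0,T-\tau]$ gives $\|\tilde\mu_T-\mu_T\|_1\le9n^{5/4}Te^{-L}$, which implies the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:local}}

In this proof, constants may depend on $v,D,\Delta,|A|$. Fix $u$, and put $\sigma=T-u$ and $h(x)=\E[F(X_T)\mid X_u=x]$. By \eqref{eq:duhamel},
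\[
\E_{\rho_T}F-\E_{\mu_T}F=\int_0^T\sum_j\E_{\rho_u}[g_jh]\,du .
\]
Call a site \emph{near} if it is within $r=20(1+\sigma)/\Delta$ of $A$, and \emph{far} otherwise. In defining $\phi_j$, list the far sites first.

\emph{Near sites.} The first inequality in \eqref{eq:g} gives $\|g_j\|_2\le C\gamma_u$. With $K=L$ and $\epsilon=\omega=\bar\gamma$, condition \eqref{eq:cond} holds whenever $1\le L\le L_*:=c\bar\gamma^{-1/(D+1)}$. Apply Lemma~\ref{lem:forget} with $L=\lfloor\min(\Delta\sigma/4,L_*)\rfloor$, or use $|h|\le1$ if this is zero. Each near term is at most $C\gamma_ue^{-L/2}$. Their sum is at most
\[
C\gamma_u(1+\sigma)^D\bigl(e^{-\Delta\sigma/8}+e^{-L_*/2}\bigr).
\]

\emph{Far sites.} Let $P_s$ be the Langevin semigroup of $\rho_u$. For a $1$-local drift, differentiating the flow in its initial point and applying Gr\"onwall's inequality gives $\sum_ke^{d(i,k)}|\partial X_i(t)/\partial x_k|\le e^{3t}$. Therefore
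\begin{equation}\label{eq:grad}
\sum_ke^{d(k,A)}|\partial_kP_sh|\le e^{3(\sigma+s)} .
\end{equation}
After an integration by parts, the score errors at far sites contribute $-\sum_{j\ \rm far}\E_{\rho_u}[e_j\partial_jh]$. By \eqref{eq:grad}, this is at most $\gamma_ue^{3\sigma-r}$ in absolute value.

It remains to treat $\Phi=\sum_{j\ \rm far}\phi_j=\phi(x_{\rm far},0)-\phi(0)$. It depends only on far coordinates, and its partial derivatives are at most $\gamma_u$. We use
\[
\operatorname{Cov}_{\rho_u}(\Phi,h)=\int_0^\infty\E_{\rho_u}[\nabla\Phi\cdot\nabla P_sh]\,ds .
\]
The spectral theorem gives $\|\nabla P_sh\|_2\le e^{-\Delta s}\|\nabla h\|_2\le e^{3\sigma-\Delta s}$. Combining this with \eqref{eq:grad}, a far site at distance $d$ from $A$ contributes at most
\[
\gamma_ue^{3\sigma}\int_0^\infty\min(e^{3s-d},e^{-\Delta s})\,ds\le C\gamma_ue^{3\sigma-\Delta d/4}.
\]
The sum over far sites is at most $C\gamma_ue^{3\sigma-\Delta r/5}\le C\gamma_ue^{-\sigma}$. Add the near and far bounds and integrate over $u$. \hfill$\square$

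\subsection{Proofs of Theorem~\ref{thm:diffusion} and Corollary~\ref{cor:regimes}}

The schedule has $\omega=\Omega/T_a$, so $\omega\tau=\gamma_*/2$ and \eqref{eq:cond} holds. The restarted sampler begins at $\pi_1$ and runs with drift $S^\theta$ for time $\tau$. By Girsanov's bound, the stationary process of $\pi_1$ has relative entropy at most $\tau\epsilon_{\rm score}^2/2$ with respect to it. Hence
\[
\TV(\tilde\mu_T,\pi_1)\le\tfrac12\sqrt\tau\,\epsilon_{\rm score}=\epsilon_{\rm score}\sqrt{L/\Delta}.
\]
Adding Thm.~\ref{thm:memory} proves \eqref{eq:main}.

For cases 1 and 3 of the corollary, take $K=L=\lceil C\log(n/\delta)\rceil$, with $C$ large in terms of the fixed parameters. Use $V(R)=O(L^{2D})$ and $V(R)\le n$, respectively.

For case 2, take $L=\lceil(p+4)\log n\rceil$. For fixed $K$ we have $R=O(\log n)$, so $V(R)=n^{o(1)}$. Both $T$ and $1/\gamma_*$ are then at most $n^{3(p+4)/(2K)+o(1)}$. Let $K$ tend to infinity sufficiently slowly. Then both are $n^{o(1)}$, and $5n^2Te^{-L}\le n^{-p}$ for large $n$. \hfill$\square$

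\subsection{Proof of Proposition~\ref{prop:lower}}

Fix an integer $p\ge1$ and $\alpha\in(0,1)$. Take a tree with root $o$ and depth $pm$. A non-leaf vertex $j$ has $c_j=2$ children if its depth is divisible by $p$, and $c_j=1$ otherwise. Define
\[
(Mx)_j=\alpha\,c_j^{-1/2}\sum_{k\ \text{child of}\ j}x_k,
\]
with $(Mx)_j=0$ at the leaves. The rows of $M$ have disjoint supports, so $\|M\|\le\alpha$. Add one more coordinate $z$, and set
\[
\pi_s(x,z)\propto\exp\Bigl(-\tfrac12|(I-M)x-s\mathbf 1_{\rm leaves}|^2-\sqrt{1+(z-x_o)^2}\Bigr).
\]

Join siblings by edges, and join $z$ to $o$. The graph has degree at most $4$, it has $n\asymp2^m$ sites, and $V(r)\le C_p2^{2r/p}$. Choose $p$ with $2^{2/p}\le e^\beta$. The scores are $J$-local for an absolute constant $J$, and $\partial_s\nabla\log\pi_s=\mathbf 1_{\rm leaves}$.

The entries of $(I-M)x-s\mathbf 1_{\rm leaves}$ and the variable $z-x_o$ are independent. The former are standard Gaussians, and the law of the latter is a bounded perturbation of the Laplace law. Their joint law thus has an absolute Poincar\'e constant. The affine map back to $(x,z)$ is $C/(1-\alpha)$-Lipschitz. So $\pi_s$ has gap at least $(1-\alpha)^2/C$, and in particular $z$ has bounded variance.

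Under $\pi_s$, the mean of $z$ is $sH$, where $H=(\sqrt2\,\alpha^p)^m$. Choose $\alpha$ so close to $1$ that $H\to\infty$ and $H/n^a\to\infty$. The drift of $z$ is at most $1$ for every $s$, so any schedule gives
\[
z_T\le z_0+T+\sqrt2\,W_T .
\]
If $T=O(n^a)$, the event $z>H/2$ has probability $o(1)$ under $\mu_T$ and $1-o(1)$ under $\pi_1$. Rescaling to $J=1$ changes only constants. \hfill$\square$

\subsection{Unbounded Perturbations}

Paths that change Gaussian tails, such as $\pi_s\propto\exp(-(1-s)|x|^2/2-sU)$, violate (A3). They are covered at the cost of one more logarithm. Put $w_j(x)=1+\max_{k\in\{j\}^1}|x_k|$.

\begin{proposition}\label{prop:growth}
Replace the bounds in (A3) by $\omega w_j(x)$ and $\epsilon w_j(x)$, and assume $|\E_{\rho_t}x_k|\le m$ for all $k,t$. Put $\lambda=m+C_2L/\sqrt\Delta$ for a large absolute constant $C_2$. If $2(1+\lambda)(\epsilon+\omega\tau)\le\gamma_*$, then Thm.~\ref{thm:memory} holds with an absolute constant in place of $5$.
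\end{proposition}

\begin{proof}
Fix a window $[u,u+\tau]$, and start all processes from $\rho_u$. Compose each component of $S_t^\theta-S_u$ with a smooth $1$-Lipschitz cutoff that is bounded by $\gamma_*$ and is the identity on $[-\gamma_*/2,\gamma_*/2]$. Lemma~\ref{lem:forget} applies to the resulting process $X$. It agrees with the true process until some $|X_k|$ exceeds $\lambda$.

To bound the probability of this event, fix $k$. Let $X'$ have the same initial point and noise, with the clipped perturbation acting only on $\{k\}^R$. Both processes stay within $e^\tau$ of the stationary one in each coordinate. Lemma~\ref{lem:prop}, with time rescaled by $3$, gives $|X_k-X_k'|\le2e^{10\tau-R}\le1$, since we may take $C_0\ge11$.

For the stationary process, subtracting the forward and reversed equations expresses its increments through two Brownian motions, as in \cite{LZ}. Gaussian tails and concentration at the initial time show that its $k$th coordinate leaves $[-\lambda+1,\lambda-1]$ with probability at most $Ce^{-5L}$. The density of $X'$ with respect to the stationary process has $L^2$ norm at most $e^{L/4}$. By Cauchy--Schwarz and a union bound, $X$ exits with probability at most $Cne^{-2L}$. Clipping therefore changes the evolution of $g_j\rho_u$ by at most $C\sqrt n\,e^{-L}\|g_j\|_2$.

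Finally, concentration gives $\|w_j\|_4\le C(1+\lambda)V(1)^{1/4}$, and integration by parts gives $\E_{\rho_u}S_{u,j}^4\le3$. The argument for \eqref{eq:g} now gives $\|g_j\|_2\le Cn^{1/4}$. Sum and integrate \eqref{eq:duhamel} as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glauber}}

Identity \eqref{eq:duhamel} holds with $g_j=-\partial_uU_{u,j}+\E_{\rho_u}\partial_uU_{u,j}$, and $\|g_j\|_2\le\omega\le1$. It suffices to prove Lemma~\ref{lem:forget} in this setting, with the bound $CVe^{-L}\|g\|_2$ and $V=V(R)$.

Freeze $\rho=\rho_u$, and let $Q_j$ be conditional expectation given all spins except $x_j$. During the window, an update at $j$ maps a density $f$ relative to $\rho$ to $(1+e_{t,j})Q_jf$. Here $e_{t,j}$ depends only on $\{j\}^1$, and
\[
Q_je_{t,j}=0,\qquad|e_{t,j}|\le e^{2b\omega\tau}-1\le\gamma:=4b\omega\tau .
\]
Thus $\gamma^2V\le\Delta e^{-3L/K}/16$. Define $\nu^B$ by keeping $e_{t,j}$ only for $j\in B$. Use the shells of Lemma~\ref{lem:forget} with $\ell=\lceil8b\tau\rceil$, so that $1+Kw\le R$. We check the three steps.

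\emph{Step 1.} Record the clock rings as part of the path. The likelihood ratio $Z_k$ is a martingale that is multiplied by $1+e_{t,j}$ at each ring in $A_k$. Different $Z_k$ never jump together. The supermartingale argument applies with $\alpha_k=\gamma^2|A_k|$ and $\vartheta=\gamma^2V\tau/K\le\frac12e^{-2L/K}$. It gives $\|\nu_*\|_1\le e^{-L}\|g\|_2$.

\emph{Step 2.} Let $f^B_t$ be the evolved density of $g\rho$ conditional on all clock rings. It has mean zero. An update at $j$ changes $\|f\|_2^2$ by at most $-\|f-Q_jf\|_2^2+\mathbf 1_{j\in B}\gamma^2\|f\|_2^2$. For $|I|\le V$, the gap gives
\[
\frac d{dt}\E\|f_t^I\|_2^2\le-(\Delta-\gamma^2V)\,\E\|f_t^I\|_2^2 .
\]
Hence $\E\|f_\tau^I\rho\|_1\le e^{-\Delta\tau/4}\|g\|_2=e^{-2L}\|g\|_2$.

\emph{Step 3.} Take $I,O,N$ as before, and fix the rings. A \emph{chain} is a sequence of rings, increasing in time, whose consecutive sites are equal or adjacent. Let $\mathcal C$ be the set of rings on chains that start in $N$. Let $\mathcal D$ be the set of rings on chains that end in $\mathcal C$. Updates at distinct non-adjacent sites commute, so we may perform all updates in $\mathcal D$ first.

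Consider the evolution perturbed only on $I$. At any stage, the density depends only on $N$ and on the neighborhoods of earlier rings in $\mathcal C$. A ring outside $\mathcal C$ is thus an unperturbed update of a spin on which the density does not depend, and it has no effect. So the updates in $\mathcal D$ already produce $f^I_\tau$.

If $\mathcal D$ has no ring in $O$, these updates produce the same density in the evolution perturbed on $I\cup O$. The remaining updates are Markov kernels. Hence $\|f_\tau^{I\cup O}\rho\|_1\le\|f_\tau^I\rho\|_1$ in this case.

If $\mathcal D$ has a ring in $O$, then some chain of $\ell$ rings starts or ends in $N^\ell$. By a union bound, this has probability at most $2V(b\tau)^\ell/\ell!\le2Ve^{-\ell}$. On this event we use $\|f_\tau^{I\cup O}\rho\|_1\le\|g\|_2$. Averaging over the rings gives
\[
\|\nu^{I\cup O}\|_1\le(e^{-2L}+2Ve^{-\ell})\|g\|_2\le3Ve^{-2L}\|g\|_2 .
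\]
Now \eqref{eq:ie} yields $\|\nu^\Lambda\|_1\le4Ve^{-L}\|g\|_2$. Summing and integrating \eqref{eq:duhamel}, with $V\le n$, proves the theorem. \hfill$\square$

\end{document}
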